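\documentclass[onecolumn,12pt,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\CHB}{C_{\mathrm{HB}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\WADD}{\mathrm{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Quickest Mean Change Detection\\ Under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-0.5in}

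\begin{abstract}
Quickest detection of an increase in the mean is considered when the pre-change mean and variance are known, but the pre-change observations need not be mutually independent. The post-change observations are independent and possibly non-stationary, and their means exceed the pre-change mean by at least $2\Delta$. Under full independence, the minimax delay at false alarm rate $\alpha$ is proportional to $|\ln\alpha|$. Uncorrelated observations with variance $\sigma_0^2$ are treated first. The minimax delay is shown to be asymptotic to $\sigma_0/(\CHB\Delta\sqrt{2\alpha})$, where $\CHB=0.5409\ldots$ is the H\"ormander--Bernhardsson constant. A tapered moving average attains this delay, while the CuSum-type Mean-Change Test (MCT) loses a factor of order at least $|\ln\alpha|$. Bounded $k$-wise independent observations are treated next. For fixed $k$, the minimax delay has order $\alpha^{-1/(1+\lfloor k/2\rfloor)}$. When $k\to\infty$ with $k=o(|\ln\alpha|)$, the leading constant is found as well. It depends on the pre-change distribution only through the variance, and the MCT attains it. Finally, for small $\Delta$, the delay is determined as a function of $k/|\ln\alpha|$. The first-order delay of the independent model is recovered if and only if this ratio is asymptotically at least one.
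\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a sequence is observed one sample at a time, and an alarm should be raised soon after its law changes and seldom before (see \cite{overview} for a survey). The standard minimax formulation is due to Lorden \cite{lorden}. For independent observations with known distributions, it is solved by the Cumulative Sum (CuSum) test \cite{page,moustakides}, whose delay grows like $|\ln\alpha|$ as the false alarm rate $\alpha$ goes to zero.

Often one knows only a few summary statistics of the data. Liang and Veeravalli \cite{LV} studied the detection of a rise in the mean from $\mu_0$ to at least $\mu_0+2\Delta$. Their Mean-Change Test (MCT) is designed from $\mu_0$ and the pre-change variance $\sigma_0^2$, and for small $\Delta$ it attains the minimax delay
\begin{equation}\label{eq:LV}
\frac{\sigma_0^2\,|\ln\alpha|}{2\Delta^2}\,(1+o(1)).
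\end{equation}
This guarantee also rests on mutual independence of the pre-change observations. That assumption concerns joint distributions of every order, whereas training data can support only low-order statements, such as the absence of correlation.

In this paper, we find what can be guaranteed from the mean and covariance alone, and how much independence is needed for \eqref{eq:LV}. We keep the post-change model of \cite{LV}. Before the change, we assume only that the observations are uncorrelated, or that any $k$ of them are independent.

Several lines of work address QCD with an incompletely specified model. Minimax robust tests \cite{UVM,molloy} allow uncertain marginal distributions but retain independence. E-detectors \cite{SRR} allow dependence when the conditional law of each observation given the whole past is constrained, and they are asymptotically optimal for bounded means \cite{RR}. Other treatments of dependent data assume a known or parametric joint law \cite{lai98,fan}, or a mixing condition \cite{BD}. Each of these assumptions restricts joint distributions of arbitrarily high order. We know of no earlier minimax delay results when only low-order joint distributions are restricted.

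A separate line of work concerns sums of a fixed number of $k$-wise independent variables. Independence of order $\ln(1/p)$ suffices for a Chernoff-type tail bound at level $p$ \cite{SSS}. Bun and Steinke \cite{BS} showed that this order is necessary, using linear programming duality and weighted polynomial approximation. The connection with the classical moment problem was developed in \cite{BGP,PYY}. Our Lemmas~\ref{lem:tail} and \ref{lem:plant} follow these methods, and sharpen the tail exponent enough to give leading constants in the delay. The logarithmic loss that we find for the MCT is related to Menshov's examples of orthogonal sequences with large maximal partial sums \cite{menshov}; see \cite{narayanan} for pairwise independent examples.

Finally, charts based on weighted moving sums are classical \cite{lai74}. The optimal weights in our problem come from an extremal problem for band-limited functions, studied by H\"ormander and Bernhardsson \cite{HB} and more recently in \cite{BORS}.

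The contributions of this paper are the following.
\begin{enumerate}
\item For uncorrelated observations and any fixed $\Delta$, we show that the minimax delay is asymptotic to $\sigma_0/(\CHB\Delta\sqrt{2\alpha})$. The test that attains it meets the false alarm constraint for every $\alpha$. Up to a factor $1-O(\Delta)$, the same delay is unavoidable for bounded, pairwise independent observations (Theorem~\ref{thm:sqrt}).
\item We show that, whatever its threshold, the MCT is slower than this by an unbounded factor (Theorem~\ref{thm:mct}).
\item For bounded $k$-wise independent observations, we find the order of the minimax delay for every fixed $k$. We find its leading constant when $k\to\infty$ with $k=o(|\ln\alpha|)$. In this range the MCT is asymptotically optimal at a fixed gap, even among tests that know the pre-change marginal distribution (Theorem~\ref{thm:kwise}(i),(ii)).
\item For small $\Delta$, we find the factor that multiplies \eqref{eq:LV} when $k$ is proportional to $|\ln\alpha|$. It equals one exactly when $k\ge(1-o(1))|\ln\alpha|$ (Theorem~\ref{thm:kwise}(iii)).
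\end{enumerate}

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} contains the results. Section~\ref{sec:num} evaluates the formulas numerically, and Section~\ref{sec:concl} concludes. The longer lemmas are proved in the appendix.

\section{Quickest Change Detection Under Limited Independence}
\label{sec:model}

Let $\bm P_0$ be the law of a random sequence, and let $\bm P_1=\{P_{1,t}\}_{t\ge1}$ be a sequence of distributions. When the change-point is $\nu$, the observations $X_1,\dots,X_{\nu-1}$ follow $\bm P_0$. The observations $X_t\sim P_{1,t}$, $t\ge\nu$, are independent of each other and of the earlier ones. We write $\Prob_\nu$ and $\E_\nu$ for probability and expectation, with $\nu=\infty$ when there is no change. Fix $\mu_0<\eta$ and $\sigma_0>0$, and put
\[
\delta:=\eta-\mu_0=2\Delta,\qquad Y_t:=X_t-\mu_0 .
\]

\begin{definition}
The class $\mc U$ consists of all laws of real-valued uncorrelated sequences in which every term has mean $\mu_0$ and variance $\sigma_0^2$. The accompanying post-change class $\mc M_1$ consists of all distributions on $\R$ with mean at least $\eta$ and variance at most a fixed $\sigma_1^2<\infty$.
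\end{definition}

\begin{definition}
For $k\ge2$, the class $\mc I_k$ consists of the members of $\mc U$ that take values in $[0,1]$ and under which any $k$ observations are independent. For a distribution $P_0$ on $[0,1]$ with mean $\mu_0$ and variance $\sigma_0^2$, the class $\mc I_k(P_0)$ consists of the strictly stationary members of $\mc I_k$ with marginal $P_0$. For these classes, $\mc M_1$ consists of all distributions on $[0,1]$ with mean at least $\eta$, and we assume that $\delta<\sigma_0^2\le\mu_0(1-\mu_0)$.
\end{definition}

Discrete distributions are allowed throughout. A test is a stopping time $\tau$ of the observations, with no external randomization. For a pre-change class $\mc P_0$, its worst-case delay is
\[
\WADD(\tau):=\sup_{\bm P_0\in\mc P_0}\ \sup_{\bm P_1:\,P_{1,t}\in\mc M_1}\ \sup_{\nu\ge1}\ \esssup\E_\nu\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].
\]
The minimax delay at false alarm rate (FAR) $\alpha$ is
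\[
D(\mc P_0,\alpha):=\inf\big\{\WADD(\tau):\ \E_\infty[\tau]\ge1/\alpha\text{ for every }\bm P_0\in\mc P_0\big\}.
\]
The MCT of \cite{LV} with threshold $b>0$ is
\[
\tau_{\mathrm{MCT}}(b):=\inf\Big\{t:\ \max_{1\le l\le t}\sum_{i=l}^t(Y_i-\Delta)\ge b\Big\}.
\]

We use two elementary facts.
\begin{itemize}
\item[(F1)] If $\Prob_\infty\{\tau\le T\}\le T/B$ for all $T$, then $\E_\infty[\tau]\ge\sum_{T\ge0}(1-T/B)^+\ge B/2$.
\item[(F2)] Suppose that $\WADD(\tau)\le(1-\eps)n$. Then, for every $\nu$ and almost every history $X_1,\dots,X_{\nu-1}$, each admissible post-change law gives probability at least $\eps$ to $\{\tau\le\nu+n-1\}$. This is Markov's inequality.
\end{itemize}

\section{Minimax Delay for Mean-Change Detection}
\label{sec:main}

\subsection{Uncorrelated Pre-change Observations}

The H\"ormander--Bernhardsson constant is
\begin{equation}\label{eq:HB}
\CHB:=\sup_{W}\frac{\int W(t)\,dt}{\int|\widehat W(\xi)|\,d\xi},\qquad \widehat W(\xi):=\int W(t)e^{-2\pi i\xi t}\,dt .
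\end{equation}
The supremum is over nonzero, real, even, continuous $W$ that vanish outside $[-\frac12,\frac12]$ and have integrable $\widehat W$. Equivalently, $\CHB$ is the best constant in $|F(0)|\le C\|F\|_{L^1(\R)}$ for entire functions $F$ of exponential type at most $\pi$. Its value is $0.5409288\ldots$ \cite{HB}.

We need a discrete version. For a $2\pi$-periodic function $f$, write $\|f\|_1:=\frac1{2\pi}\int_0^{2\pi}|f|$, and let $\hat f_j$ denote its Fourier coefficients. For odd $n=2M+1$, define
\[
a_n:=\max\{\phi(0):\ \phi\text{ is a real trigonometric polynomial of degree at most }M,\ \|\phi\|_1\le1\}.
\]
By symmetrization there is an even maximizer $\phi_n(\omega)=\sum_{|j|\le M}h_je^{ij\omega}$. Thus $\sum_jh_j=a_n$ and $\|\phi_n\|_1=1$. We use the convention $\sign 0=1$.

\begin{lemma}\label{lem:taper}
Let $s=\sign\phi_n$. Then:
\begin{enumerate}
\item[(a)] $\hat s_j=1/a_n$ for $|j|\le M$;
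\item[(b)] $0\le h_j\le1$ for $|j|\le M$;
\item[(c)] $a_n\le(n+1)\CHB$, and $a_n/n\to\CHB$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Limits of the kind in (c) are known \cite{LL}. Part (b) is what allows the post-change means to vary with time.

Define the \emph{tapered test} by
\begin{equation}\label{eq:taper}
\Theta_n(t):=\sum_{|j|\le M}h_jY_{t-M+j},\qquad \tau_n(b):=\inf\{t\ge n:\ \Theta_n(t)\ge b\}.
\end{equation}

\subsubsection{False Alarm Analysis}
The normalization $\|\phi_n\|_1=1$ leads to a threshold that does not depend on $n$.

\begin{lemma}\label{lem:fa}
For every $\bm P_0\in\mc U$, every odd $n$ and every $b>0$, we have $\E_\infty[\tau_n(b)]\ge b^2/(2\sigma_0^2)$. Hence the threshold $b_\alpha:=\sigma_0\sqrt{2/\alpha}$ meets the FAR constraint.
\end{lemma}

\begin{proof}
Let $\widehat Y_T(\omega):=\sum_{l=1}^TY_le^{-il\omega}$, so that $\E_\infty|\widehat Y_T(\omega)|^2=\sigma_0^2T$. For $n\le t\le T$,
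\[
\Theta_n(t)=\frac1{2\pi}\int_0^{2\pi}\phi_n(\omega)\widehat Y_T(\omega)e^{i(t-M)\omega}\,d\omega .
\]
By the Cauchy--Schwarz inequality,
\[
\max_{n\le t\le T}\Theta_n(t)^2\le\frac1{2\pi}\int_0^{2\pi}|\phi_n|\,|\widehat Y_T|^2 ,
\]
and the right side has expectation $\sigma_0^2T$. Thus $\Prob_\infty\{\tau_n(b)\le T\}\le\sigma_0^2T/b^2$, and (F1) applies.
\end{proof}

\subsubsection{Worst-case Delay Analysis}
For the converse, we hide a stretch of post-change data inside an uncorrelated sequence. Lemma~\ref{lem:pulse} does this by randomly shifting a pulse whose spectrum has constant modulus. Lemma~\ref{lem:repair} turns approximate pairwise independence into exact pairwise independence.

\begin{lemma}\label{lem:pulse}
Let $s$ be an even $2\pi$-periodic function with values $\pm1$ and finitely many discontinuities per period. For $N\ge2$, put
\[
g_j^\pm:=\frac1N\Big(\pm1+\sum_{l=1}^{N-1}s(2\pi l/N)\,e^{2\pi ijl/N}\Big).
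\]
Choose the sign and $J\in\{1,\dots,N\}$ uniformly and independently, and let $G_j:=g^\pm_{j-J}$ for $1\le j\le N$. Then $G_j\in[-1,1]$, $\E G_j=0$, $\E G_j^2=1/N$, and the $G_j$ are uncorrelated. For fixed $s$ and $j$, $g_j^\pm\to\hat s_j$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Since $s$ is even, $g^\pm$ is real. Its discrete Fourier transform has modulus one, so its $N$ cyclic shifts are orthonormal. Its entries sum to $\pm1$. These facts give the range and the moments. The limit is that of a Riemann sum.
\end{proof}

Let $P_*$ be the distribution with mean $\mu_0$ on the two points $x_*:=\mu_0-\sigma_0^2/(1-\mu_0)$ and $1$. It has variance $\sigma_0^2$. When $\sigma_0^2\le\mu_0(1-\mu_0)$, both points lie in $[0,1]$, at distance at least $\sigma_0^2$ from $\mu_0$. Below, $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

\begin{lemma}\label{lem:repair}
For every $\eps\in(0,\frac12)$ there is $\eps'>0$, not depending on $T$, with the following property. Let $F$ be a law on $\{x_*,1\}^T$ under which $Y=(Y_1,\dots,Y_T)^\top$ satisfies $\|\E Y\|\le\eps'$ and $\|\E YY^\top-\sigma_0^2I\|\le\eps'$. Then there is a law $F'$ such that, under $(1-2\eps)F+2\eps F'$, the coordinates are pairwise independent with marginal $P_*$.
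\end{lemma}

Lemma~\ref{lem:repair} is proved in the appendix. We can now state the first main result.

\begin{theorem}\label{thm:sqrt}
Let $d_\alpha:=\sigma_0/(\CHB\Delta\sqrt{2\alpha})$. As $\alpha\to0$,
\begin{equation}\label{eq:sqrt}
D(\mc U,\alpha)=d_\alpha(1+o(1)),
\end{equation}
and this delay is attained by $\tau_n(b_\alpha)$, where $n$ is the least odd integer with $\delta a_n\ge b_\alpha+b_\alpha^{2/3}$. For bounded, pairwise independent observations,
\begin{equation}\label{eq:pair}
\Big(1-\frac{3\Delta}{\sigma_0^2}-o(1)\Big)d_\alpha\le D(\mc I_2,\alpha)\le(1+o(1))\,d_\alpha .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The FAR constraint holds by Lemma~\ref{lem:fa}, and $n\sim b_\alpha/(\delta\CHB)=d_\alpha$ by Lemma~\ref{lem:taper}(c). Consider a window that lies after the change. By Lemma~\ref{lem:taper}(b), its statistic has mean at least $\delta a_n$ and variance at most $\sigma_1^2a_n$. By Chebyshev's inequality, it falls below $b_\alpha$ with probability at most $\sigma_1^2a_nb_\alpha^{-4/3}=o(1)$. Disjoint post-change windows are independent of each other and of the past, so $\WADD(\tau_n(b_\alpha))\le n/(1-o(1))$. Since $\mc I_2\subset\mc U$, the case $\sigma_1=\frac12$ also gives the upper bound in \eqref{eq:pair}.

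\emph{Setup for the lower bounds.} Now fix an odd $n=2M+1$ and a number $A>\delta a_n$. Let $r\to\infty$ through even integers, and put
\[
N:=\lceil rA^2/\sigma_0^2\rceil,\qquad A_r:=\sigma_0\sqrt{N/r}\to A .
\]
Divide time into \emph{periods}, each made of $N$ \emph{blocks} of $r$ samples. In each period, independently draw $J$ and $(G_j)$ from Lemma~\ref{lem:pulse} with $s=\sign\phi_n$. The $n$ blocks within cyclic distance $M$ of $J$ form the \emph{burst}. By Lemma~\ref{lem:taper}(a), for large $r$,
\begin{equation}\label{eq:burst}
\mu_0+A_rG_j\ge\eta\quad\text{for every block $j$ of the burst.}
\end{equation}
Call a period \emph{regular} if $M<J\le N-M$, so that its burst is an interval of $nr$ samples.

In both constructions below, certain regular periods will be called \emph{successful}. Periods are successful independently, with a common probability $1-\beta$, and $J$ is uniform on $\{M+1,\dots,N-M\}$ given success. If $\tau$ stops by the end of the burst of the first successful period, then
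\begin{equation}\label{eq:wait}
\E_\infty[\tau]\le rN\Big(\frac{\beta}{1-\beta}+\frac12+\frac{M+1}{N}\Big).
\end{equation}

\emph{Lower bound for $\mc U$.} In block $j$, set $Y_t=A_rG_j+V_t$. In the burst, $V_t=0$. In each other block, $V$ is an independent uniform arrangement of $r/2$ values $\sigma'$ and $r/2$ values $-\sigma'$, where
\[
(1-n/N)\,\sigma'^2\,r/(r-1)=\sigma_0^2 .
\]
The noise $V$ has conditional mean zero. Hence different blocks are uncorrelated, and each block has mean zero and covariance matrix
\[
\frac{A_r^2}{N}\bm1\bm1^\top+\sigma_0^2\Big(I-\frac1r\bm1\bm1^\top\Big)=\sigma_0^2I .
\]
The law of this sequence therefore belongs to $\mc U$.

Suppose that $\WADD(\tau)\le nr$. Every possible finite history has positive probability. By \eqref{eq:burst}, the point masses at the burst values belong to $\mc M_1$. So $\tau$ must stop by the end of the burst in any regular period. Take all regular periods to be successful. Then $\beta=2M/N$, and \eqref{eq:wait} gives
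\[
\E_\infty[\tau]\le(1+o(1))\,r^2A^2/(2\sigma_0^2).
\]
This is less than $1/\alpha$ when $r\sim(1-\eps)b_\alpha/A$ with $\eps>0$ fixed. For such $r$, it follows that $D(\mc U,\alpha)\ge nr$. Letting $\eps\downarrow0$ and $A\downarrow\delta a_n$, and using Lemma~\ref{lem:taper}(c), we obtain
\begin{equation}\label{eq:lown}
\liminf_{\alpha\to0}\frac{D(\mc U,\alpha)}{d_\alpha}\ge\frac{n\CHB}{a_n}\ge\frac n{n+1}.
\end{equation}
Since $n$ is arbitrary, \eqref{eq:sqrt} follows.

\emph{Lower bound for $\mc I_2$.} Let $n$ be the largest odd integer less than $\sigma_0^2/\delta$. Since $a_n\le n$, we may take $A\in(\delta a_n,\sigma_0^2)$. We build the law of a period in three steps.

First, given $J$ and $(G_j)$, fill the blocks independently with the values $x_*$ and $1$. In block $j$, choose the number of ones by unbiased random rounding, so that the conditional mean of the block average is $\mu_0+A_rG_j$. Arrange the values uniformly at random. Denote the centered vector of the period by $Y^0$.

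The vector $Y^0$ has mean zero, so each observation has law $P_*$. Different blocks are uncorrelated. Each block is exchangeable, and its sum has variance $r^2A_r^2/N+O(1)=r\sigma_0^2+O(1)$. Hence
\begin{equation}\label{eq:Y0}
\|\E Y^0(Y^0)^\top-\sigma_0^2I\|=O(1/r).
\end{equation}
Given $J$ and $(G_j)$, the covariance matrix of a block has norm at most one. Indeed, its eigenvalue along $\bm1$ is at most $1/r$, the other eigenvalues are equal, and the trace is at most $r/4$.

Second, suppose that $\WADD(\tau)\le(1-\eps)nr$. Every finite history in $\{x_*,1\}$ has positive probability under i.i.d.\ sampling from $P_*$, so (F2) holds for all such histories. In a regular period, consider the product law on $\{x_*,1\}^{nr}$ with the means in \eqref{eq:burst}. Given the observations before the burst, this law assigns probability at least $\eps$ to the event that $\tau$ has stopped by the end of the burst. Resample the burst from the product law conditioned on that event. Leave everything else unchanged, and call the resulting centered vector $Y$.

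Let $v$ be a unit vector, and let $v_J$ be its restriction to the burst. Compare the old and the new burst with the vector of means in \eqref{eq:burst}. The conditioning multiplies second moments by at most $1/\eps$, so
\[
\E\big[(v^\top(Y-Y^0))^2\big]\le2(1+1/\eps)\,\E\|v_J\|^2=2(1+1/\eps)\,n/N\to0 .
\]
This bound also holds conditionally on the earlier periods. Together with \eqref{eq:Y0}, it shows that the conditional law of the period satisfies the hypotheses of Lemma~\ref{lem:repair} for all large $r$, uniformly in the history.

Third, replace this conditional law $F$ by the mixture in Lemma~\ref{lem:repair}. Given the earlier periods, the observations of a period are now pairwise independent with marginal $P_*$. In particular, each of them is independent of the earlier periods. The whole sequence thus belongs to $\mc I_2$.

Call a period successful if it is drawn from the component $F$ and is regular. Then \eqref{eq:wait} holds with $\beta\le2\eps+2M/N$. Letting $\alpha\to0$, $\eps\downarrow0$ and $A\downarrow\delta a_n$ as before gives \eqref{eq:lown} with $\mc I_2$ in place of $\mc U$. Finally, $n+1\ge\frac23(n+2)\ge\sigma_0^2/(3\Delta)$, which proves \eqref{eq:pair}.
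\end{proof}

\begin{remark}
Lemma~\ref{lem:fa} uses only the inequality $\E_\infty|\widehat Y_T(\omega)|^2\le\sigma_0^2T$. Therefore \eqref{eq:sqrt} is unchanged if $\mc U$ is enlarged to all wide-sense stationary sequences with mean $\mu_0$ whose spectral density nowhere exceeds that of white noise with variance $\sigma_0^2$.
\end{remark}

\subsection{Performance of the MCT for Uncorrelated Observations}

The MCT uses rectangular windows, whose transforms are the Dirichlet kernels $K_M(\omega):=\sum_{|j|\le M}e^{ij\omega}$. Their norms, the Lebesgue constants, are unbounded:
\begin{equation}\label{eq:leb}
\frac4{\pi^2}\ln M\le\|K_M\|_1=\frac4{\pi^2}\ln M+O(1).
\end{equation}
The next theorem shows that this growth appears in the delay.

\begin{theorem}\label{thm:mct}
If $\tau_{\mathrm{MCT}}(b)$ meets the FAR constraint over $\mc U$, then as $\alpha\to0$,
\[
\WADD(\tau_{\mathrm{MCT}}(b))\ge\Big(\frac{4\CHB}{\pi^2}-o(1)\Big)|\ln\alpha|\,d_\alpha .
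\]
If it meets the constraint over $\mc I_2$, then
\[
\WADD(\tau_{\mathrm{MCT}}(b))\ge2\CHB\Big(\frac4{\pi^2}\ln\Big\lfloor\frac{\sigma_0^2}{\Delta}\Big\rfloor-6-o(1)\Big)d_\alpha .
\]
\end{theorem}

\begin{proof}
Taking $\nu=1$ and $X_t\equiv\eta$ shows that the delay is at least $b/\Delta=2\CHB(b/b_\alpha)d_\alpha$. It remains to bound $b$ from below. We use Lemma~\ref{lem:pulse} with $s=\sign K_M$.

For $\mc U$, let $r=1$, $N=\lfloor2(1-\eps)/\alpha\rfloor$ and $M=\lfloor\sqrt N\rfloor$. In each period, set $Y_j=\sigma_0\sqrt N\,G_j$. This law belongs to $\mc U$. Moreover,
\[
\sum_{|j|\le M}g_j^\pm=\frac1N\sum_{l=0}^{N-1}|K_M(2\pi l/N)|+O(M/N)=\|K_M\|_1+o(1),
\]
because the total variation of $|K_M|$ is $O(M\ln M)=o(N)$. So the sum of $Y_t-\Delta$ over the burst of a regular period is $\sigma_0\sqrt N\,(\frac2{\pi^2}\ln N+O(1))$. If $b$ were at most this sum for both signs, then \eqref{eq:wait} would give $\E_\infty[\tau]\le(\frac12+o(1))N<1/\alpha$. Letting $\eps\downarrow0$, we get $b\ge(\frac2{\pi^2}-o(1))b_\alpha|\ln\alpha|$.

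For $\mc I_2$, let $M=\lfloor\sigma_0^2/\Delta\rfloor$ and $A=\sigma_0^2/2$. Build $Y^0$ as in the preceding proof, and apply Lemma~\ref{lem:repair} without resampling. In a successful period, the sum of $Y_t-\Delta$ over the burst is
\[
r\big(A\|K_M\|_1-(2M+1)\Delta+o(1)\big)\ge rA\big(\|K_M\|_1-6-o(1)\big).
\]
By \eqref{eq:wait}, $b$ must exceed this lower bound for some $r$ with $rA\ge(1-O(\eps))b_\alpha$. Now apply \eqref{eq:leb} and let $\eps\downarrow0$.
\end{proof}

\subsection{\texorpdfstring{$k$}{k}-wise Independent Pre-change Observations}

For $m>0$ and $x\ge0$, define
\begin{equation}\label{eq:H}
H_m(x):=\begin{cases}x^2/2,& x\le2\sqrt m,\\ m(1+2u+e^{-2u}),& x=2\sqrt m\cosh u,\ u\ge0 .\end{cases}
\end{equation}
Differentiation gives $H_m'(x)=x-\sqrt{(x^2-4m)^+}$. Thus $H_m$ is strictly increasing, $H_m'(x)\le\min\{x,2\sqrt m\}$, and $H_m(x)<x^2/2$ for $x>2\sqrt m$. Also,
\begin{equation}\label{eq:Hprop}
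H_{cm}(\sqrt c\,x)=cH_m(x),\qquad H_m(x)=m\big(\ln(ex^2/m)+o(1)\big)\ \text{ as }x^2/m\to\infty .
\end{equation}

The next two lemmas show that $H_m$ replaces the Gaussian tail exponent $x^2/2$ under $2m$-wise or $(2m+1)$-wise independence. Lemma~\ref{lem:tail} will control false alarms, and Lemma~\ref{lem:plant} will give the converse. In both, $m$ is a positive integer and
\[
R(m,n):=\ln(2m)+m\sqrt{m/n}.
\]

\begin{lemma}\label{lem:tail}
There is a constant $C$, depending only on $\sigma_0$, such that for every law in $\mc I_{2m}$, every interval $I$ of $n$ times and every $x\ge2\sqrt m$,
\[
\Prob_\infty\Big\{\sum_{t\in I}Y_t\ge x\sigma_0\sqrt n\Big\}\le\exp\big(-H_m(x)+CR(m,n)\big).
\]
\end{lemma}

Let $\rho$ be a strictly positive distribution on $\{0,\dots,d\}$, where $d\ge1$. The \emph{type} of a word of length $n$ is its vector $\bm c$ of letter counts. Put $y(\bm c):=\big((c_a-n\rho_a)/\sqrt{n\rho_a}\big)_{a=0}^d$.

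\begin{lemma}\label{lem:plant}
There is a constant $C$, depending only on $\rho$, with the following property. Let $n\ge Cm$, and let $\bm c$ be a type with $c_a\le2n\rho_a$ for all $a$. Then some exchangeable, $(2m+1)$-wise independent law on $\{0,\dots,d\}^n$ with marginal $\rho$ gives the type $\bm c$ probability at least
\[
\exp\big(-H_m(\|y(\bm c)\|)-CR(m,n)\big).
\]
\end{lemma}

Both proofs are in the appendix. For $0<\theta<1$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\theta\cosh^2u,\qquad\text{where $u>0$ solves }1+2u+e^{-2u}=2/\theta,
\end{equation}
and let $\Gamma(\theta):=1$ for $1\le\theta\le\infty$. For $\theta<1$, this says that $H_{\theta/2}(\sqrt{2\Gamma(\theta)})=1$. Hence $\Gamma(\theta)>1$ on $(0,1)$. Also, $\Gamma(\theta)\to1$ as $\theta\uparrow1$.

\begin{theorem}\label{thm:kwise}
Let $k=k(\alpha)\ge2$ and $m=\lfloor k/2\rfloor$. Let $D$ denote either $D(\mc I_k,\alpha)$ or $D(\mc I_k(P_0),\alpha)$ for a fixed $P_0$. The following hold as $\alpha\to0$.
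\begin{enumerate}
\item[(i)] If $k$ is fixed, then $D$ lies between two positive constant multiples of $\alpha^{-1/(m+1)}$.
\item[(ii)] If $k\to\infty$ and $k=o(|\ln\alpha|)$, then
\[
D=\frac{m\,\sigma_0^2}{4e\Delta^2}\,\alpha^{-1/(m+1)}(1+o(1)).
\]
\item[(iii)] If $k/|\ln\alpha|\to\theta\in(0,\infty]$, then
\[
\lim_{\Delta\to0}\ \limsup_{\alpha\to0}\ \Big|\frac{2\Delta^2D}{\sigma_0^2|\ln\alpha|}-\Gamma(\theta)\Big|=0 .
\]
\end{enumerate}
In each case, the upper bound is achieved by the MCT with a threshold that depends on $P_0$ only through its variance.
\end{theorem}

\begin{proof}
Since $\mc I_k(P_0)\subset\mc I_k$, it suffices to prove upper bounds for $\mc I_k$ and lower bounds for $\mc I_k(P_0)$. Fix $\eps\in(0,1)$, and write $x_n:=\delta\sqrt n/\sigma_0$. Throughout, $n$ is a large integer.

\emph{Achievability.} Consider the MCT with $b=\Delta n$. After the change, the increments $Y_t-\Delta$ are independent, have means at least $\Delta$, and are at most $1$. Optional stopping, as in \cite{LV}, gives
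\[
\WADD(\tau_{\mathrm{MCT}}(b))\le(b+1)/\Delta=n+1/\Delta .
\]

To bound false alarms, divide time into cells of length $r=\lfloor\eps b/2\rfloor$. Call a union of consecutive cells a grid interval, and let $\ell_0$ be the least multiple of $r$ with $\ell_0\ge4n$. Suppose that the test stops by time $T$. Discarding two incomplete cells leaves a grid interval $I\subset[1,T]$ with $\sum_I(Y_t-\Delta)\ge(1-\eps)b$. If $|I|<2\ell_0$, then the inequality of arithmetic and geometric means gives
\[
\frac{\sum_IY_t}{\sigma_0\sqrt{|I|}}\ge\frac{(1-\eps)b+\Delta|I|}{\sigma_0\sqrt{|I|}}\ge(1-\eps)x_n .
\]
Otherwise, cut $I$ into grid intervals with lengths in $[\ell_0,2\ell_0)$. On one of them the sum of $Y_t-\Delta$ is positive, so its standardized sum is at least $\Delta\sqrt{\ell_0}/\sigma_0\ge x_n$.

The number of grid intervals in $[1,T]$ shorter than $2\ell_0$ is at most $2T\ell_0/r^2=O(T/n)$. We apply Lemma~\ref{lem:tail} to each of them, assuming that $(1-\eps)x_n\ge2\sqrt m$. For short intervals the error term needs a separate check. Let $\kappa:=(1-\eps)^2/64$, and suppose that $|I|=\ell<\kappa n$. If the sum over $I$ is at least $(1-\eps)b$, then the moment bound for sums of bounded variables is already enough, as we now verify.

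Under $2m$-wise independence, $\E_\infty(\sum_IY_t)^{2m}$ is the same as under independence. Adding independent centered terms does not decrease it. By Bernstein's inequality, in the form \eqref{eq:subg} in the appendix, it is at most $(C_1m\sigma_0^2\ell')^m$ for every integer $\ell'\ge\ell$, where $C_1\ge1$ depends only on $\sigma_0$. If $\ell\le\kappa n/C_1$, Markov's inequality therefore bounds the probability by
\[
\Big(\frac{m\sigma_0^2\kappa n}{(1-\eps)^2\Delta^2n^2}\Big)^m=\Big(\frac{m}{16x_n^2}\Big)^m\le e^{-H_m(x_n)} .
\]
The last step uses $H_m(x)\le m(2+\ln(x^2/m))$ for $x\ge2\sqrt m$. For all longer intervals, Lemma~\ref{lem:tail} applies with $R(m,\ell)\le\sqrt{C_1/\kappa}\,R(m,n)$.

By the union bound and (F1), the FAR constraint holds if $(1-\eps)x_n\ge2\sqrt m$ and
\begin{equation}\label{eq:suff}
\ln n+H_m((1-\eps)x_n)-CR(m,n)-C'\ge|\ln\alpha| .
\end{equation}
Here $C$ depends only on $(\eps,\sigma_0)$, and $C'$ depends only on $(\eps,\Delta)$.

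\emph{Converse.} Partition $[0,1]$ into finitely many sets of positive $P_0$-probabilities $\rho_0,\dots,\rho_d$. Let $\bar x$ be the $P_0$-mean of the set containing $x$, and let $\bar\sigma^2$ be the variance of $\bar X$ under $P_0$. Choose the partition so that $\bar\sigma^2>\max\{\delta,\sigma_0^2/(1+\eps)^2\}$. The same partition then serves for all smaller $\delta$. Define $Q$ by
\[
\frac{dQ}{dP_0}(x)=1+\frac{\delta(\bar x-\mu_0)}{\bar\sigma^2}\in(0,2).
\]
This distribution has mean $\eta$, and its $\chi^2$-divergence from $P_0$ is $\delta^2/\bar\sigma^2$.

Call a type $\bm c$ \emph{typical} if $c_a\le2n\rho_a$ for all $a$ and $\|y(\bm c)\|\le(1+\eps)x_n$. Let $E_n$ be the event that the partition labels of $n$ observations have a typical type. By the law of large numbers, $Q^n(E_n)\to1$. Draw a type according to $Q^n(\cdot\mid E_n)$, and then draw a word from the law that Lemma~\ref{lem:plant} provides for this type. Replace each letter, independently, by a sample from $P_0$ conditioned on the corresponding set.

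The resulting law $F$ on $[0,1]^n$ is $(2m+1)$-wise independent with marginal $P_0$. Under $Q^n$, words of the same type are equally likely, and the law within each set is that of $P_0$. Hence, for every event $S$,
\[
F(S)\ge p_n\,Q^n(S\cap E_n),\qquad p_n:=\exp\big(-H_m((1+\eps)x_n)-CR(m,n)\big).
\]

Concatenate independent blocks with law $F$, and shift the time origin uniformly over one block. All shifts have the same $k$-dimensional marginals, so the resulting sequence belongs to $\mc I_k(P_0)$. Suppose that $\WADD(\tau)\le(1-\eps)n$. Given the shift and the past, (F2) shows that $\tau$ stops by the end of the next complete block with probability at least $\eps p_n/2$. Hence $\E_\infty[\tau]\le3n/(\eps p_n)$. We conclude that $D\ge(1-\eps)n$ whenever $n\ge Cm$ and
\begin{equation}\label{eq:nec}
\ln n+H_m((1+\eps)x_n)+CR(m,n)+\ln(3/\eps)<|\ln\alpha| .
\end{equation}
Here $C$ depends only on the partition.

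\emph{Cases (i) and (ii).} Fix $\lambda>0$, and let $n\sim\lambda\,m\sigma_0^2\,\alpha^{-1/(m+1)}/(e\delta^2)$. Then $n/m\to\infty$. By \eqref{eq:Hprop}, the left sides of \eqref{eq:suff} and \eqref{eq:nec} equal
\[
|\ln\alpha|+m\ln\big((1\mp\eps)^2\lambda\big)+\ln\lambda+O(\ln(2m))+o(m),
\]
where the constant in the $O$-term does not depend on $\lambda$. For fixed $m$, a large $\lambda$ satisfies \eqref{eq:suff} and a small $\lambda$ satisfies \eqref{eq:nec}. This proves (i). If $m\to\infty$, then \eqref{eq:suff} holds for $\lambda>(1-\eps)^{-2}$, and \eqref{eq:nec} holds for $\lambda<(1+\eps)^{-2}$. Letting $\eps\downarrow0$ proves (ii).

\emph{Case (iii).} Suppose first that $\theta<1$, and let $n\sim\lambda\sigma_0^2|\ln\alpha|/(2\Delta^2)$. After division by $|\ln\alpha|$, the left sides of \eqref{eq:suff} and \eqref{eq:nec} converge to
\[
H_{\theta/2}\big((1\mp\eps)\sqrt{2\lambda}\big)+O(\Delta),
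\]
because $m/n=O(\Delta^2)$. Choose $\eps$ small and then $\Delta$ small. If $\lambda>\Gamma(\theta)$, then \eqref{eq:suff} holds, and $(1-\eps)x_n\ge2\sqrt m$ because $\Gamma(\theta)>\theta$. If $\lambda<\Gamma(\theta)$, then \eqref{eq:nec} holds and $n\ge Cm$. This proves the claim for $\theta<1$.

For $\theta\ge1$, the upper bound follows from the nesting of the classes $\mc I_k$ and from $\Gamma(\theta')\to1$ as $\theta'\uparrow1$. For the lower bound, note that the i.i.d.\ law belongs to $\mc I_k(P_0)$. Lorden's theorem \cite{lorden} then gives $D\ge(1-o(1))|\ln\alpha|/\mathrm{KL}(Q\|P_0)$ for any $Q\in\mc M_1$ with finite Kullback--Leibler divergence. For $dQ/dP_0=1+\delta(x-\mu_0)/\sigma_0^2$, this divergence is $(1+O(\Delta))\,2\Delta^2/\sigma_0^2$.
\end{proof}

\begin{remark}
The minimax delay is non-increasing in $\Delta$. Applying the theorem along subsequences therefore shows that, at a fixed gap, $D=O(|\ln\alpha|)$ if and only if $\liminf k/|\ln\alpha|>0$.
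\end{remark}

\begin{remark}
In \cite{LV}, the MCT arises as a small-gap approximation to a test based on exponential tilting. In case (ii), no approximation is involved. The converse uses a linear tilt of $P_0$, and the $\chi^2$-divergence $\delta^2/\sigma_0^2$ takes the place of the Kullback--Leibler divergence. This is why the variance determines the delay.
\end{remark}

\section{Numerical Values and Discussion}
\label{sec:num}

The numbers in this section are evaluations of the asymptotic formulas; they are not simulations.

Theorem~\ref{thm:sqrt} gives $d_\alpha\approx1.307\,\sigma_0/(\Delta\sqrt\alpha)$. Take the mean and variance of the Beta(4,16) example of \cite{LV}, with $\eta=0.21$ and $\alpha=10^{-6}$. The leading term of \eqref{eq:LV} is about $2.1\times10^3$, while $d_\alpha$ is about $2.3\times10^4$. Read in the other direction, the theorem says that a test with delay of order $|\ln\alpha|$ has mean time to false alarm only $O(|\ln\alpha|^2)$ on some uncorrelated sequence.

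The optimal weights need not be computed in practice. Take $W(t)=\cos\pi t$ on $[-\frac12,\frac12]$ in \eqref{eq:HB}. Then $\int W=2/\pi$ and $\int|\widehat W|=(2/\pi)\mathrm{Si}(\pi)<1.179$, where $\mathrm{Si}$ is the sine integral. By the sampling argument in the proof of Lemma~\ref{lem:taper}(c) and the proof of Lemma~\ref{lem:fa}, the rule that stops when
\[
\sum_{j=1}^n\sin\Big(\frac{\pi j}{n+1}\Big)(X_{t-n+j}-\mu_0)\ge1.179\,\sigma_0\sqrt{2/\alpha}
\]
meets the FAR constraint over $\mc U$ for every $n$. Choose $n$ as in Theorem~\ref{thm:sqrt}, with $a_n$ replaced by the sum of the normalized weights. Since $\CHB\,\mathrm{Si}(\pi)\approx1.0018$, the asymptotic delay is then within $0.2\%$ of the minimax value.

Table~\ref{tab:gamma} shows the penalty in Theorem~\ref{thm:kwise}(iii). It is small just below the threshold $\theta=1$ and grows rapidly as $\theta$ decreases.

\begin{table}[h]
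\centering
\caption{Factor multiplying \eqref{eq:LV} when $k\sim\theta|\ln\alpha|$ and $\Delta$ is small}
\label{tab:gamma}
\begin{tabular}{c|cccccc}
$\theta$ & $\ge1$ & $0.9$ & $0.75$ & $0.5$ & $1/3$ & $0.25$\\ \hline
$\Gamma(\theta)$ & $1$ & $1.03$ & $1.20$ & $2.64$ & $12.5$ & $68.6$
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

We determined how the minimax delay of mean-change detection depends on the amount of independence before the change. With second-order information alone, the delay follows a square-root law whose constant is set by the H\"ormander--Bernhardsson problem, and a tapered moving average is asymptotically optimal. As the order of independence grows, the MCT becomes asymptotically optimal with a suitable threshold. For small gaps, the delay of the independent model is recovered at $k=|\ln\alpha|$ and not earlier.

Three questions are left open: the leading constant for fixed $k\ge3$, the analogue of $\Gamma$ at a fixed gap, and the effect of external randomization on the constant in Theorem~\ref{thm:sqrt}.

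\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:taper}}]
(a) Among real trigonometric polynomials of degree at most $M$ with value $a_n$ at $0$, the polynomial $\phi_n$ has the smallest norm. It has finitely many zeros, so the norm is differentiable at $\phi_n$. Therefore
\begin{equation}\label{eq:orth}
\int_0^{2\pi}sf=0\quad\text{whenever $f$ has degree at most $M$ and $f(0)=0$.}
\end{equation}
Taking $f(\omega)=\cos j\omega-\phi_n(\omega)/a_n$ gives (a).

(b) We have $|h_j|\le\|\phi_n\|_1=1$. For nonnegativity, we may assume that $M\ge1$. Let $t_1<\dots<t_q$ be the points of $(0,2\pi)$ at which $\phi_n$ changes sign. Since $\phi_n(0)>0$, the number $q$ is even, and $q\le2M$. Put $t_0=0$, $t_{q+1}=2\pi$ and $f_l(\omega)=\sin((\omega-t_l)/2)$. A product of $2i$ such factors is a trigonometric polynomial of degree $i$.

If $q\le2M-2$, then $f=\prod_{l=0}^{q+1}f_l$ is allowed in \eqref{eq:orth}, yet $sf$ has constant sign almost everywhere. This is impossible, so $q=2M$.

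Suppose that some interval $I=(t_i,t_{i+1})$ has length at most $\pi/(M+1)$. Let $f=\prod_{l\ne i,i+1}f_l$. It has degree $M$ and vanishes at $0$, and $sf$ has constant sign almost everywhere outside $I$. Choose a square wave $w(\omega)=\sign\cos((M+1)\omega+\vartheta)$ that equals $s$ almost everywhere on $I$. This wave is orthogonal to all trigonometric polynomials of degree at most $M$, so
\[
0=\int_0^{2\pi}(s-w)f=\int_{(0,2\pi)\setminus I}(1-sw)\,sf .
\]
It follows that $w=s$ almost everywhere. But then $\int|\phi_n|=\int w\phi_n=0$, a contradiction.

Thus all $2M+1$ intervals are longer than $\pi/(M+1)$. Put $\omega_l:=\pi l/(M+1)$. Adding lengths from either end gives $\omega_l<t_l<\omega_{l+1}$ for $1\le l\le2M$. Hence $(-1)^{l-1}\phi_n(\omega_l)\ge0$ for $1\le l\le2M+1$. Discrete Fourier inversion gives
\[
(2M+2)h_j=\sum_{l=0}^{2M+1}\phi_n(\omega_l)\cos j\omega_l,\qquad 0=\sum_{l=0}^{2M+1}(-1)^l\phi_n(\omega_l).
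\]
Subtracting the second identity from the first,
\[
(2M+2)h_j=\sum_{l=1}^{2M+1}|\phi_n(\omega_l)|\big(1-(-1)^l\cos j\omega_l\big)\ge0 .
\]

(c) Let $W$ interpolate linearly the values $h_j$ at the points $j/(n+1)$, with $h_j=0$ for $|j|>M$. Then $W$ vanishes outside $[-\frac12,\frac12]$, and $\int W=a_n/(n+1)$. Moreover,
\[
\int|\widehat W|=\int_\R|\phi_n(2\pi\xi)|\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2d\xi=\|\phi_n\|_1=1,
\]
because the integer translates of $(\sin\pi\xi)^2/(\pi\xi)^2$ sum to one. So $a_n\le(n+1)\CHB$.

Conversely, let $W$ be admissible in \eqref{eq:HB}. The samples $W(j/(n+1))$ vanish for $|j|>M$. They are the Fourier coefficients of a rescaled periodization of $\widehat W$, whose norm is at most $\int|\widehat W|$. Their sum is $(n+1)(\int W+o(1))$. Hence $\liminf a_n/n\ge\CHB$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:repair}}]
For two-valued variables, it suffices to match the means and make the covariances zero. We take $F'=(F_1+F_2)/2$.

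Under $F_1$, let the coordinates be independent, with $\E_{F_1}Y=-(1-2\eps)\E_FY/\eps$. This is feasible when $\eps'$ is small. Let $B$ be the matrix $(1-2\eps)\E_FYY^\top+\eps\E_{F_1}YY^\top$ with its diagonal set to zero. Deleting the diagonal at most doubles the operator norm, so $\|B\|\le2\eps'+2\eps'^2/\eps$.

We cancel $B$ by Gaussian rounding, following Krivine \cite{krivine}. Let $c:=e/(\eps\sigma_0^4)$ and $\Sigma:=I-\arsinh(cB)$, where the function is applied entrywise. The operator norm is submultiplicative for entrywise products. Expanding in a power series therefore gives $\|\Sigma-I\|\le\arcsin(c\|B\|)\le1$ for small $\eps'$. So $\Sigma$ is a correlation matrix.

Draw $Z\sim\mc N(0,\Sigma)$. Under $F_2$, let the coordinates be independent given $Z$, with conditional means $\mu_0+\sigma_0^2\sin Z_t\in[x_*,1]$. Then $\E_{F_2}Y=0$, and for $t\ne t'$,
\[
\E_{F_2}Y_tY_{t'}=\sigma_0^4\,\E[\sin Z_t\sin Z_{t'}]=\sigma_0^4e^{-1}\sinh\Sigma_{tt'}=-B_{tt'}/\eps .
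\]
Under $(1-2\eps)F+\eps F_1+\eps F_2$, the vector $Y$ thus has mean zero and uncorrelated coordinates.
\end{proof}

The remaining proofs use the following weighted polynomial bounds. They are of a standard kind \cite{MS,freud}, and we include a short proof.

\begin{applemma}\label{lem:growth}
Let $m$ be a positive integer, and let $p$ be a polynomial of degree at most $2m$ with $|p(y)|\le e^{y^2/2}$ on $[-2\sqrt m,2\sqrt m]$. Then:
\begin{enumerate}
\item[(a)] $|p(y)|\le e^{H_m(|y|)}$ for all real $y$;
\item[(b)] $|(p(y)e^{-y^2/2})'|\le2e^3\sqrt m$ for real $y$ with $|y|\le\sqrt m$.
\end{enumerate}
\end{applemma}

\begin{proof}
Put $y=\sqrt m\,(z+1/z)$. The function $z^{2m}p(y)e^{-m(1+z^2)}$ is entire in $z$. On $|z|=1$ we have $y^2/2=m(1+\operatorname{Re}z^2)$, so its modulus there is at most one. By the maximum principle,
\[
|p(y)|\le|z|^{-2m}e^{m(1+\operatorname{Re}z^2)},\qquad0<|z|\le1 .
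\]
Taking $z=\pm e^{-u}$ proves (a).

For $z=e^{-u+i\psi}$ with $u\ge0$, the same bound gives $|p(y)e^{-y^2/2}|\le e^{m(2u+\sinh2u)}$. Here
\[
y=2\sqrt m\,(\cosh u\cos\psi-i\sinh u\sin\psi).
\]
If $y$ is within distance $1/(2\sqrt m)$ of $[-\sqrt m,\sqrt m]$, then $|\cos\psi|\le\frac34$, and hence $u\le1/(2m)$. So $|p(y)e^{-y^2/2}|\le e^3$ for such $y$. Cauchy's estimate proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tail}}]
Let $Z:=\sum_IY_t/(\sigma_0\sqrt n)$, and let $Z'$ be the same sum formed from independent variables with the same marginals. Define the Hermite polynomials by $\He_0=1$, $\He_1(y)=y$ and $\He_{j+1}=y\He_j-j\He_{j-1}$. They satisfy $\He_m(y)^2\le m!\,e^{y^2/2}$ on $\R$ \cite{indritz}. By $2m$-wise independence and Lemma~\ref{lem:growth}(a),
\begin{equation}\label{eq:He1}
\E\,\He_m(Z)^2=\E\,\He_m(Z')^2\le m!\,\E\,e^{H_m(|Z'|)} .
\end{equation}

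Since $|Y_t|\le1$, Bernstein's inequality gives
\[
\Prob\{|Z'|>y\}\le2\exp\Big(-\frac{y^2}{2(1+y/(3\sigma_0\sqrt n))}\Big)\le2\exp\Big(-\frac{y^2}2+\frac{y^3}{6\sigma_0\sqrt n}\Big).
\]
As $|Z'|\le\sqrt n/\sigma_0$, the first of these bounds also gives
\begin{equation}\label{eq:subg}
\Prob\{|Z'|>y\}\le2e^{-cy^2}\quad\text{for all }y\ge0,\qquad\text{and hence}\quad\E\,Z'^{2m}\le2\,m!\,c^{-m},
\end{equation}
where $c=c(\sigma_0)>0$. By \eqref{eq:Hprop}, there is $B=B(\sigma_0)$ such that $H_m(y)\le cy^2/2$ for $y\ge B\sqrt m$. Use the Bernstein bound and $H_m(y)\le y^2/2$ below $B\sqrt m$, and use \eqref{eq:subg} above it. This gives
\begin{equation}\label{eq:He2}
\E\,e^{H_m(|Z'|)}\le1+\int_0^\infty y\,e^{H_m(y)}\Prob\{|Z'|>y\}\,dy\le e^{CR(m,n)} .
\end{equation}

Now let $y=2\sqrt m\cosh u$ with $u\ge0$. For $0\le t\le m$, put $\lambda_t:=(y+\sqrt{y^2-4t})/2$. This decreases in $t$ and satisfies $t=\lambda_t(y-\lambda_t)$. The recursion shows, by induction, that $\He_{j+1}(y)/\He_j(y)\ge\lambda_j$ for $0\le j<m$. Therefore
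\[
\ln\He_m(y)\ge\int_0^m\ln\lambda_t\,dt=m\ln\lambda_m+\tfrac12(y-\lambda_m)^2 .
\]
Since $\lambda_m=\sqrt m\,e^u$, this says that $\He_m(y)^2\ge(m/e)^me^{H_m(y)}$. On the event $\{Z\ge x\}$ we thus have $\He_m(Z)^2\ge(m/e)^me^{H_m(x)}$. Markov's inequality, \eqref{eq:He1}, \eqref{eq:He2} and the bound $m!\le e\sqrt m\,(m/e)^m$ complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:plant}}]
In this proof, $c$ and $C$ denote positive constants that depend only on $\rho$. The vectors $y(\cdot)$ lie in a $d$-dimensional subspace, which we identify with $\R^d$. They belong to a translate of $n^{-1/2}$ times a fixed lattice.

For an exchangeable law, the joint distribution of $2m+1$ letters is determined by the factorial moments of the type of that order. So it suffices to find a distribution on types whose moments up to degree $2m+1$ are multinomial and which gives $\bm c$ the stated mass. By linear programming duality, the largest possible mass is the minimum of the multinomial expectation $\E\,p$ over polynomials $p$ on $\R^d$ such that
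\[
\deg p\le2m+1,\qquad p\ge0\text{ at every type},\qquad p(y(\bm c))\ge1 .
\]
Fix such a $p$, and let $L:=\sup_{y\in\R^d}|p(y)|e^{-\|y\|^2/2}$. We first bound $\E\,p$ from below in terms of $L$, and then bound $L$.

Apply Lemma~\ref{lem:growth}(a), with $2m$ in place of $m$, on lines through the origin. It shows that the supremum is attained at some $y_0$ with $\|y_0\|\le2\sqrt{2m}$. Next apply part (b), with $16m$ in place of $m$, on arbitrary lines, each parametrized from its point nearest the origin. It shows that the gradient of $p(y)e^{-\|y\|^2/2}$ has norm at most $C\sqrt m\,L$ for $\|y\|\le4\sqrt m$. Hence $|p(y)|\ge\frac L2e^{\|y\|^2/2}$ on a ball of radius $c/\sqrt m$ about $y_0$.

If $n/m$ is large enough, this ball contains at least $c(n/m)^{d/2}$ lattice points. Each of them is a type whose counts are at least $n\rho_a/2$. By Stirling's formula and a Taylor expansion of the relative entropy, each has multinomial probability at least
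\[
c\,n^{-d/2}\exp\big(-\|y\|^2/2-C\|y\|^3/\sqrt n\big).
\]
Since $p\ge0$ at every type, summing over the ball gives
\begin{equation}\label{eq:EL}
\E\,p\ge L\,e^{-CR(m,n)} .
\end{equation}

The vector $2n\rho-\bm c$ is nonnegative and sums to $n$. Round it to a type $\bm c'$. The midpoint $z:=(y(\bm c)+y(\bm c'))/2$ then has norm at most $C/\sqrt n$. The polynomial $\tilde p(y):=p(z+y)+p(z-y)$ is even, so its degree is at most $2m$. For $\|y\|\le2\sqrt m$,
\[
|\tilde p(y)|\le2L\,e^{(\|y\|+\|z\|)^2/2}\le CL\,e^{\|y\|^2/2}.
\]
By Lemma~\ref{lem:growth}(a) on a line through the origin, and since $H_m'\le2\sqrt m$,
\[
1\le p(y(\bm c))+p(y(\bm c'))=\tilde p\big(y(\bm c)-z\big)\le CL\,e^{H_m(\|y(\bm c)\|)} .
\]
Combining this with \eqref{eq:EL} proves the lemma.
\end{proof}

\end{document}
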